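# Distributional Individual Fairness in Clustering: Beyond the Two-Step Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson, Bera, Das and Liu introduced a clustering problem in which every point receives a distribution over $k$ centers, and similar points must receive distributions that are close in $f$-divergence. Their algorithm chooses centers without regard to fairness and then computes a fair assignment. With a sharpened analysis and the best vanilla algorithms known today, this gives ratio $3+2/e\approx3.736$ for $k$-median and $2+\sqrt{4.9}\approx4.214$ for the $\ell_2$-norm ($k$-means) objective.

We obtain ratios $3.6+\varepsilon$ and $\sqrt{15}+\varepsilon\approx3.873+\varepsilon$, and an improvement for every other finite $p$. Our solutions use at most $k$ centers and satisfy all fairness constraints exactly. The same guarantees hold when group fairness is also imposed. Finally, we show that under KL-divergence the $k$-median version is NP-hard to approximate within any factor below $3$.

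## 1 Introduction

When a clustering determines how people are treated, two nearly identical people may fall on opposite sides of a cluster boundary. For classification, Dwork et al. [14] addressed this by randomizing outcomes and requiring similar people to receive similar distributions. Anderson, Bera, Das and Liu [2] brought this requirement to $\ell_p$-norm clustering. Their main theorem turns a $\rho$-approximation for vanilla clustering into a $3^{1-1/p}(\rho+2)$-approximation for the fair problem.

**The two-step bound.** Minkowski's inequality removes the factor $3^{1-1/p}$, as in the analysis of Bera et al. [3] for group fairness. We therefore compare against $\rho+2$, with the best available $\rho$. Up to an additive $\varepsilon$, these values of $\rho$ are $1+2/e$ for $p=1$ [19], $\sqrt{4.9}$ for $p=2$ [1], and $((3^p+1)/2)^{1/p}$ in general [7].

**Our approach: rounding the fair relaxation.** We solve a fair relaxation in which centers may be opened fractionally, round its openings, and move each fractional cluster as a whole to its nearest open center. The two-step analysis charges every such move to the vanilla cost. This is wasteful: when the rounding closes a fractional center, the clients that relied on it may suffer, but the cluster located there has usually just gained a nearby center. We capture this compensation with potential functions on *pairs* of fractional centers.

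### 1.1 Our Contribution

- **Improved approximation for individually fair clustering.** For fixed $1\le p<\infty$ we give a randomized $(\gamma_p+\varepsilon)$-approximation (Theorem 3), where
$$
\gamma_1=\frac{18}5,\qquad
\gamma_p=\Big(\frac{3^p+5^p}2\Big)^{1/p}\ \ (1<p<2),\qquad
\gamma_p=\Big(\frac{5\cdot3^p+3\cdot5^p}8\Big)^{1/p}\ \ (p\ge2).
$$
For every $p>1$, the strict Minkowski inequality gives $\gamma_p<2+((3^p+1)/2)^{1/p}$.

- **Combined fairness.** The same ratios hold for the problem of [2] that combines group and individual fairness (Theorem 6).

- **Hardness caused by fairness.** For KL-divergence, no ratio below $(1+2^p)^{1/p}$ is possible unless P = NP (Theorem 7). For $k$-median, the best polynomial-time ratio thus lies between $3$ and $3.6$. We do not close this gap.

| Objective | Two-step bound | This paper | Hardness (this paper) |
|---|---|---|---|
| $k$-median | $3.736$ | $3.6$ | $3$ |
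| $k$-means, $\ell_2$-norm | $4.214$ | $3.873$ | $2.236$ |
| $k$-means, sum of squares | $17.75$ | $15$ | $5$ |

When candidate centers are specified separately from the points, vanilla clustering is hard below $\rho=1+2/e$ for $p=1$ and below $\rho=\sqrt{1+8/e}$ for $p=2$ [16]. Our ratios are smaller than $\rho+2$ even at these values.

### 1.2 Related Work

Group-fair clustering originates with Chierichetti et al. [13]. The two-step method, and the observation that merging clusters preserves fairness, appear in Bercea et al. [4] and Bera et al. [3]. The former also start from a fair relaxation with fractional openings. Brubach et al. [5] use a two-step method for stochastic pairwise constraints. For Euclidean group-fair $k$-means, Song et al. [21] relax and then merge, and Cheng et al. [12] obtain ratio $3+\varepsilon$ in fixed dimension together with a lower bound. Our setting is that of general metrics. The individual fairness of Jung et al. [17] is a different notion.

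For vanilla $k$-median, the ratio $2+\varepsilon$ [11] was improved in [6, 8, 19]. Our rounding process is a variant of the one of Byrka et al. [7], and the function $H_g$ in Appendix A.4 adapts their potential. From its sequel [8] we take tokens, the splitting and biasing of moves, and minimization over a tracked subset. Continuing to track cheap fractional centers after an opening is an idea of [8, 19].

Our removal of surplus centers adapts Li and Svensson [18]. Lemma 8 is a guarantee of the kind proved by Harris et al. [15], and our proof uses the greedy rule of Charikar et al. [10]. The new ingredients are the pair potentials, their analysis, and the hardness reduction. The only substantial result we use without proof is the hardness of Label Cover.

## 2 Problem Definitions and Preliminaries

Let $V$ consist of $n$ points, possibly coincident, in a metric space with distance $d$. Let $\mathcal F:V\times V\to\mathbb R_{\ge0}$ be arbitrary. For convex $f$ with $f(1)=0$, put $D_f(P\|Q)=\sum_iQ(i)f(P(i)/Q(i))$, with the usual limiting conventions. We write $z^+=\max(z,0)$ and $z\wedge z'=\min(z,z')$. Constants in $O(\cdot)$ may depend on $p$.

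**Definition 1 (individually fair $(k,p,f,\mathcal F)$-clustering [2]).** Choose $C\subseteq V$ with $|C|\le k$, and distributions $\mu_j$ on $C$ satisfying $D_f(\mu_j\|\mu_{j'})\le\mathcal F(j,j')$ for all $j,j'\in V$, so as to minimize
$$\mathcal L_p(\mu)=\Big(\sum_{j\in V}\sum_{s\in C}\mu_j(s)\,d(j,s)^p\Big)^{1/p}.$$

We call $\mu$ *fair* if it satisfies the divergence constraints, and denote the optimum by OPT. The vanilla cost of $C$ is $\mathrm{van}(C)=(\sum_jd(j,C)^p)^{1/p}$. Its minimum over $|C|\le k$ is at most OPT.

We use the convex relaxation
$$
\begin{aligned}
\text{FAIR-RELAX:}\quad\min\ &\sum_{i,j\in V}x_{ij}\,d(i,j)^p\\
\text{s.t. }\ &\textstyle\sum_ix_{ij}=1,\qquad0\le x_{ij}\le y_i,\qquad\sum_iy_i\le k,\\
&D_f(x_{\cdot j}\|x_{\cdot j'})\le\mathcal F(j,j').
\end{aligned}
$$
Its value is at most $\mathrm{OPT}^p$. As in [2], we treat the convex solver as a subroutine. For total variation the program is linear. In general, a feasible near-optimal solution suffices, at the price of changing $\varepsilon$.

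Fix an optimal $(x,y)$. For nonempty $S\subseteq V$, let $\mu^S$ be obtained by moving all the probability at each $i$ to one fixed nearest point of $S$.

**Lemma 2 ([2, 3]).** Applying the same map of centers to all the distributions preserves fairness. In particular, $\mu^S$ is fair. Moreover, $\mathcal L_p(\mu^S)\le2\,\mathrm{OPT}+\mathrm{van}(S)$.

*Proof.* The first claim is the data-processing inequality. The image of $i$ is within $d(i,j)+d(i,S)\le2d(i,j)+d(j,S)$ of $j$. Apply Minkowski's inequality with weights $x_{ij}$. ∎

## 3 Algorithm for Individually Fair Clustering

> **Algorithm 1**
> 1. Solve FAIR-RELAX to obtain $(x,y)$.
> 2. Compute $S=\text{ROUND}(y)$.
> 3. Apply TRIM to $\mu^S$, obtaining a fair solution with at most $k$ centers.
> 4. Repeat steps 2–3 independently $\lceil n/\varepsilon\rceil$ times and return the cheapest solution.

**Theorem 3.** Fix $1\le p<\infty$ and $\varepsilon>0$. There is a randomized algorithm that solves FAIR-RELAX once, takes polynomial additional time, and always returns a fair solution with at most $k$ centers. With probability at least $1-e^{-n}$, its cost is at most $(\gamma_p+\varepsilon)\,\mathrm{OPT}$.

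The theorem follows from two lemmas. The procedures and proofs are in Appendix A.

**Lemma 4.** For every $\varepsilon\in(0,1)$ there are a constant $q=q(p,\varepsilon)$ and a polynomial-time procedure ROUND whose output satisfies $\Pr[|S|>k+q]\le\varepsilon$ and, for every $j\in V$,
$$\mathbb E\sum_ix_{ij}\big(d(i,j)+d(i,S)\big)^p\le(1+\varepsilon)\,\gamma_p^p\sum_ix_{ij}\,d(i,j)^p.$$

**Lemma 5.** For constants $q\ge1$ and $\varepsilon\in(0,1)$, there is a polynomial-time procedure TRIM that turns any fair solution into a fair solution with at most $k$ centers. If the input has at most $k+q$ centers and costs at most $\Gamma\cdot\mathrm{OPT}$, where $3.6\le\Gamma\le6$, then the output costs at most $(\Gamma+\varepsilon)\,\mathrm{OPT}$.

*Proof of Theorem 3.* Assume $\varepsilon\le1/50$, and note that $3.6\le\gamma_p\le5$. By Lemma 4 and Markov's inequality, $\mathcal L_p(\mu^S)>(1+4\varepsilon)^2\gamma_p\mathrm{OPT}$ has probability at most $1/(1+4\varepsilon)\le1-2\varepsilon$. So each trial, with probability at least $\varepsilon$, meets the hypotheses of Lemma 5 with $\Gamma=(1+4\varepsilon)^2\gamma_p$. All trials fail with probability at most $e^{-n}$. Rescaling $\varepsilon$ completes the proof. ∎

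## 4 Individual Fairness and Group Fairness

In the combined problem of [2], the input also contains possibly overlapping groups $G_r$ and bounds $\beta_r\le\alpha_r$. Divergence constraints apply within groups, and each center $s$ must satisfy
$$\beta_r\sum_{j\in V}\mu_j(s)\le\sum_{j\in G_r}\mu_j(s)\le\alpha_r\sum_{j\in V}\mu_j(s).\tag{1}$$

**Theorem 6.** Theorem 3 also holds for feasible instances of the combined problem.

*Proof.* In FAIR-RELAX, keep only the required divergence constraints and impose (1) at every $i\in V$. This is a relaxation of the combined problem. Every solution considered by Algorithm 1 is the image of $x$ under a map of centers, and (1) is preserved when clusters are added together. The cost analysis uses only that the relaxation value is at most $\mathrm{OPT}^p$ and the vanilla optimum is at most OPT. ∎

## 5 Hardness of Individually Fair Clustering

**Theorem 7.** Fix $1\le p<\infty$ and $\varepsilon>0$. For $f(t)=t\ln t$, it is NP-hard to approximate individually fair $(k,p,f,\mathcal F)$-clustering within $(1+2^p)^{1/p}-\varepsilon$.

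The instances consist of many distant stars with heavy leaves. The budget forces some leaves to be closed, at cost at least $1$ per unit of weight. Fairness separately forces leaves to share centers.

In a satisfiable instance, one movement to the hubs meets both requirements. In a strongly unsatisfiable instance, the sharing must be spread over far more stars than can have an open hub. It then costs an additional $2^p$ per unit. Appendix B gives the proof.

## 6 Conclusion

Choosing centers from the fair relaxation improves on the known two-step bounds for every finite $p$. The main remaining question is whether ratio $3+\varepsilon$ is achievable for $k$-median. We also do not know whether Theorem 7 holds for total variation. The exponent in our running time depends on $\varepsilon$ and is large, so a practical version is another open direction.

## A Missing Details from Section 3

### A.1 The Procedure ROUND

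ROUND stops its main process early and finishes with a coarse rounding.

**Lemma 8.** Given $z\in\mathbb R_{\ge0}^V$, one can sample in polynomial time a set $R$ with $|R|\le\lceil z(V)\rceil$ such that, for all $v\in V$ and $r\ge0$,
$$\Pr[d(v,R)\le20r]\ge1\wedge z(\mathrm{Ball}(v,r)).$$

*Proof.* Choose $r_0>0$ with $5r_0$ below every positive distance. Put $r_l=4^lr_0$, continuing until the diameter is reached. Starting from singletons, we build successively coarser partitions.

At level $l$, the *candidate* of $v$ is the union of the unused parts of the preceding partition that meet $\mathrm{Ball}(v,r_l)$. Repeatedly make a nonempty candidate of largest $z$-mass into a new part. By induction, parts at level $l$ have diameter at most $4r_l$.

Consider the first new part that meets $\mathrm{Ball}(v,r_l)$. When it was chosen, the candidate of $v$ still contained this ball. So the part has mass at least $z(\mathrm{Ball}(v,r_l))$, and it lies within $5r_l$ of $v$.

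Lay out the points as consecutive half-open intervals of lengths $z_i$, keeping every part contiguous. Select the points whose intervals meet $\theta+\mathbb Z$, for uniform $\theta\in[0,1)$. A part of mass $m$ is hit with probability $1\wedge m$. To conclude, use the least $l$ with $r_l\ge r$, or the last level if there is none. ∎

Fix integers $T\ge1$ and $B\ge7$, to be chosen later. Place $\lceil ny_i\rceil$ *live tokens* at each $i$. Write $Z$ for the current set of live tokens, so that initially $|Z|\le n(k+1)$. Start with $S=\{v_0\}$ for an arbitrary $v_0$, and place $n$ *permanent tokens* there.

Put $\tau=1/(4(k+2))$ and perform the following step $T/\tau$ times.

1. For each $c\in Z$, let $\Lambda(c)$ consist of $n$ live or permanent tokens nearest to $c$.
2. For each live or permanent token $h$, split $\{c\in Z:h\in\Lambda(c)\}$ into *full* blocks of size $Bn$ and one smaller, possibly empty, block. Each block $K$ defines a *move* $(h,K)$ with *pivot* $h$ and *increment* $\iota=\mathbf1[h\in Z]-|K|/n$.
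3. Give a move weight $1+4/B$ if $\iota<0$, and weight $1$ otherwise. Choose at most one move, each with probability $\tau/n$ times its weight. If $(h,K)$ is chosen, add the location of $h$ to $S$ and delete $K$ from $Z$.

There are at most $2n(k+2)$ moves, so these probabilities sum to at most $1$. At the end, apply Lemma 8 with mass $1/n$ on each live token, and return $S\cup R$.

**The number of centers.** Let $Y$ be $|Z|/n$ plus the number of executed moves that had a live pivot. Initially $Y\le k+1$. A move changes $Y$ by its increment, and the output has at most $Y+2$ centers.

In a given state, let $I_+$ and $I_-$ be the sums of $\iota^+$ and $(-\iota)^+$ over all moves. Every live token lies in exactly $n$ blocks, so $I_+-I_-$ is at most the number of full blocks. Each full block has $\iota\le1-B$. Hence $I_+\le\frac B{B-1}I_-$.

Since $|\iota|\le B$, we have $e^{\iota/B^2}-1\le(\iota+|\iota|/B)/B^2$. For $B\ge7$,
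$$(1+1/B)\,I_+-(1+4/B)(1-1/B)\,I_-\le0.$$
Thus $e^{Y/B^2}$ is a supermartingale. Markov's inequality gives the first claim of Lemma 4, with $q=\lceil3+B^2\ln(1/\varepsilon)\rceil$.

### A.2 The Cost of ROUND

Fix $j\in V$. Divide each $x_{ij}$ equally among the initially live tokens at $i$. This gives weights $x_c\le1/n$ with total $1$. Unrestricted sums over tokens range over these tokens, including deleted ones. Put
$$d_c=d(j,c),\qquad C_j=\sum_cx_cd_c^p,\qquad b=d(j,S),\qquad u_c=(d(c,S)-d_c)^+,$$
and let $\varphi_c(v)=(2d_c+v)^p$. Then $u_c\le b$ and $(d_c+d(c,S))^p\le\varphi_c(u_c)$.

Primes denote values after a move. If its pivot $h$ satisfies $d(c,h)\le d_c+v$, with $v\in[0,\infty]$, then
$$u_c'\le b\wedge v,\qquad b'\le b\wedge(2d_c+v).\tag{2}$$
For a function $\xi$ on the current moves, define the *drift* $\mathcal D(\xi)=\frac1n\sum_{(h,K)}\xi(h,K)$.

**Lemma 9.** There is a function $\Phi\ge0$ of the state $(Z,S)$ such that:

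- (i) initially $\Phi\le\gamma_p^pC_j$;
- (ii) $\mathcal D(\Phi'-\Phi)\le0$;
- (iii) $\mathcal D((\Phi'-\Phi)^+)=O(\Phi+C_j)$;
- (iv) $\Phi\ge(1-x(Z))\sum_gx_g\varphi_g(u_g)$.

*Proof of the cost bound in Lemma 4.* By (ii) and (iii), one biased step increases $\Phi$ in expectation by at most $O(\tau/B)(\Phi+C_j)$. So at the end,
$$\mathbb E[\Phi+C_j]\le e^{O(T/B)}(\gamma_p^p+1)C_j.$$

Condition on the final state. By Lemma 8, $d(g,R)$ is stochastically dominated by a variable that equals $20d(g,c)$ with probability $x_c$ for $c\in Z$, and equals $\infty$ otherwise. By (iv), the conditional expected cost is at most
$$\Phi+\sum_g\sum_{c\in Z}x_gx_c(21d_g+20d_c)^p.$$
A live token is deleted with probability at least $\tau$ per step, so it survives with probability at most $e^{-T}$. The double sum therefore has expectation $O(e^{-T})C_j$. Choose $T$ large and then $B$ large. ∎

We prove Lemma 9 in the next two subsections, using the following tool.

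**Lemma 10.** Let $A\subseteq Z$ and $a=x(A)$. Suppose that nondecreasing functions $\Delta_c$ satisfy
$$\xi(h,K)\le\sum_{c\in K\cap A}x_c\Delta_c(v_c)\quad\text{whenever }d(c,h)\le d_c+v_c\text{ for all }c\in K\cap A.\tag{3}$$
Put $\Xi(t)=\sum_K\xi(t,K)$ and $v_c^*=\min\{d_t:t\in A\setminus\Lambda(c)\}$, with $\min\emptyset=\infty$.

(a) We have
$$\mathcal D(\xi)\le\sum_{t\in A}x_t\Xi(t)+\sum_{c\in A}\ \sum_{t\notin A\cap\Lambda(c)}x_cx_t\Delta_c(v_c^*).$$

(b) If $\xi(t,K)\le\Theta(t)$ for every move with pivot $t\in A$, then
$$\mathcal D(\xi)\le\sum_{t\in A}x_t\Theta(t)+\sum_{c,t\in A}x_cx_t\Delta_c(d_t)^++(1-a)\sum_{c\in A}x_c\Delta_c(\infty).$$

(c) We have
$$\mathcal D(\xi^+)\le\sum_{c,t\in A}x_cx_t\Delta_c(d_t)^++(1-a)\sum_{c\in A}x_c\Delta_c(\infty)^+.$$

*Proof.* If $h\in\Lambda(c)$ and $t\in A\setminus\Lambda(c)$, then $d(c,h)\le d(c,t)\le d_c+d_t$. So (3) always applies with $v_c=v_c^*$.

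Split the coefficient $1/n$ of each pivot $h$ into $x_h\mathbf1[h\in A]$ and a nonnegative remainder, and use (3) on the remainder. The remainders over $\Lambda(c)$ total $1-x(A\cap\Lambda(c))$. This proves (a).

For a pivot $t\in A$, (3) also applies with $v_c=d_t$. Under the hypothesis of (b), it follows that
$$\Xi(t)\le\Theta(t)+\sum_{c\in A:\,t\in\Lambda(c)}x_c\Delta_c(d_t)^+.$$
Indeed, the first term alone is an upper bound if $\Theta(t)\le0$, and the second alone is always an upper bound. Substituting in (a) gives (b). For (c), apply (a) to $\xi^+$ and $\Delta_c^+$, and bound the first sum by (3) with $v_c=d_t$. ∎

### A.3 Proof of Lemma 9 for $k$-Median

**The potential.** For $A\subseteq Z$, call the tokens of $A$ *tracked*. Let $w_c=\frac85d_c$ for tracked $c$, and $w_c=b$ otherwise. Put $\sigma_e=b-u_e\ge0$, and define a symmetric discount by
$$
\chi_{ge}=\begin{cases}
0&g,e\in A,\\
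\min\{\frac23\sigma_e,\frac65d_g\}&g\in A,\ e\notin A,\\
\max\{\sigma_g,\sigma_e,\frac23(\sigma_g+\sigma_e)\}&g,e\notin A.
\end{cases}
$$
Let $\Psi_{ge}=w_g+w_e-\chi_{ge}$. In the last two cases this equals, respectively,
$$\max\Big\{\tfrac85d_g+\tfrac{b+2u_e}3,\ \tfrac25d_g+b\Big\},\qquad\min\Big\{b+u_g,\ b+u_e,\ \tfrac23(b+u_g+u_e)\Big\}.\tag{4}$$
Both expressions are nondecreasing in $b$ and in the $u$'s. Define
$$\Psi(A,S)=\tfrac12\sum_{g,e}x_gx_e\Psi_{ge},\qquad\Phi=2C_j+\min_{A\subseteq Z}\Psi(A,S).$$

Taking $A=Z$ gives (i). The expressions in (4) are at least $b$ and $u_g+u_e$, respectively. Hence $\Psi(A,S)\ge(1-x(A))\sum_gx_gu_g$, which gives (iv).

Untracking a token never lowers a discount. Therefore
$$\Psi(A\setminus\{c\},S)\le\Psi(A,S)+x_c\big(b-\tfrac85d_c\big)\qquad(c\in A).\tag{5}$$
From now on, $A$ is a minimizer of least cardinality, $a=x(A)$, and $\Psi=\Psi(A,S)$. By (5), $\frac85d_c\le b$ for all $c\in A$. Let $\xi=\Phi'-\Phi$.

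**Deletions.** For $c\in A$, let $\Delta_{cg}(v)$ be the change in the formula for $\Psi_{cg}$ when its first argument becomes untracked and $u_c,b$ are replaced by the bounds in (2). Put $\Delta_c=\sum_gx_g\Delta_{cg}$.

To verify (3), track $A\setminus K$ after the move. Monotonicity handles pairs with at most one member in $K\cap A$. If both members are in $K\cap A$, including when $c=g$, the new value is at most
$$\tfrac{b'+2u_c'}3+\tfrac{b'+2u_g'}3\le\Psi_{cg}+\Delta_{cg}(v_c)+\Delta_{gc}(v_g).$$
So (3) holds. Also, $\Delta_{cg}(v)\le2(b\wedge(2d_c+v))$ and $a(1-a)b\le\Psi$. Lemma 10(c) now gives (iii).

**Openings.** Let $t\in A$ and $S'=S\cup\{t\}$. Tracking $A$ gives $\Psi(A,S')\le\Psi$. Tracking only $\{c\in A:\frac85d_c<d_t\}$ gives value at most
$$d_t-\sum_{c\in A}x_c\big(d_t-\tfrac85d_c\big)^+.$$
Take the better of these two sets and then remove $K$, using (5) with $b'\le d_t$. The change before removing $K$ is nonpositive, so counting it only once over all blocks of $t$ gives an upper bound:
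$$\Xi(t)\le d_t-\Psi-\sum_{c\in A:\,t\notin\Lambda(c)}x_c\big(d_t-\tfrac85d_c\big)^+.$$

By Lemma 10(a), $\mathcal D(\xi)\le\sum_{t,c,g}x_tx_cx_g\,F(t,c,g)$, where
$$
\begin{aligned}
F(t,c,g)={}&\mathbf1[t\in A]\big(d_t-\tfrac12\Psi_{cg}\big)+\mathbf1[c\in A,\ t\notin A\cap\Lambda(c)]\,\Delta_{cg}(v_c^*)\\
&-\mathbf1[c,t\in A,\ t\notin\Lambda(c)]\big(d_t-\tfrac85d_c\big)^+.
\end{aligned}
$$
We group the triples by their number of tracked entries. Triples with none contribute zero.

**One tracked entry.** Let $c\in A$ and $e,\bar e\notin A$, with $u_e\le u_{\bar e}$. The six orderings contribute at most
$$2d_c-\Psi_{e\bar e}+\Delta_{ce}(\infty)+\Delta_{c\bar e}(\infty).$$
The two branches of the maximum in (4) give
$$\Delta_{ce}(\infty)\le u_e-\tfrac25d_c,\qquad\Delta_{c\bar e}(\infty)\le\tfrac{2b+u_{\bar e}}3-\tfrac85d_c.$$
The contribution is thus at most $u_e+\frac{2b+u_{\bar e}}3-\Psi_{e\bar e}$. This is nonpositive because $u_e\le u_{\bar e}\le b$.

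**Two tracked entries.** Let $c,g\in A$ and $e\notin A$. The six orderings contribute $X_{cg}+X_{gc}$, where
$$X_{cg}=2d_g-\Psi_{ce}+\Delta_{cg}(v_c^*)+\mathbf1[g\notin\Lambda(c)]\Big(\Delta_{ce}(v_c^*)-\big(d_g-\tfrac85d_c\big)^+\Big).$$
It suffices to show that $X_{cg}\le2d_g-2d_c$. If $g\in\Lambda(c)$, this follows from $\Psi_{ce}\ge\frac25d_c+b$ and $\Delta_{cg}\le b-\frac85d_c$.

Otherwise $v_c^*\le d_g\le b$. The new value of the pair $c,e$ is then at most $2b-\frac23(b-d_g)-\chi_{ce}$. Since $\chi_{ce}\le\frac65d_c$,
$$\Delta_{ce}(v_c^*)-\Psi_{ce}\le-\tfrac23(b-d_g)-2d_c.$$
Put $\sigma=(b-d_g)\wedge2d_c$. Then $\Delta_{cg}(v_c^*)\le d_g+\sigma-\min\{\frac23\sigma,\frac65d_g\}-\frac85d_c$. Together these give
$$X_{cg}-(2d_g-2d_c)\le\big(d_g\wedge\tfrac85d_c\big)-\tfrac85d_c+\tfrac\sigma3-\min\big\{\tfrac23\sigma,\tfrac65d_g\big\}.$$
If the last minimum is $\frac23\sigma$, the right side is nonpositive. Otherwise it is at most $d_g-\frac85d_c+\frac23d_c-\frac65d_g\le0$.

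**Three tracked entries.** Here we use $c,t,g$ for the distances from $j$ of three independent tokens drawn from $A$ with probabilities proportional to $x$. Put
$$\ell(c,t)=\tfrac25c+\min\{\tfrac85c,t\},\qquad\kappa(c,g)=\min\{\tfrac43c,\tfrac65g\}.$$
When the token at distance $t$ is outside the list of the token at distance $c$, the last two terms of $F$ total at most
$$2c+t-\tfrac85c-\kappa(c,g)-\big(t-\tfrac85c\big)^+=\ell(c,t)-\kappa(c,g).$$
Otherwise they vanish. This distinction does not depend on $g$. So these triples contribute at most $a^3(\mathbb E\,W^+-\frac35\mathbb Ec)$, where $W=\ell(c,t)-\mathbb E_g\kappa(c,g)$. We bound the two terms in $W^+=W+(-W)^+$ separately.

First, $\mathbb EW=\frac25\mathbb Ec+\mathbb E[\min\{\frac85c,t\}-\kappa(c,t)]$. For $t\le c$, the bracket summed over both orders equals
$$-\tfrac t5+\min\{\tfrac85t,c\}-\min\{\tfrac43t,\tfrac65c\}.$$
This is nonpositive if the last minimum is $\frac65c$. Otherwise it is at most $(c+t)/39$, because $\min\{\frac85t,c\}\le\frac{38}{39}\cdot\frac85t+\frac c{39}$. Hence $\mathbb EW\le(\frac25+\frac1{39})\mathbb Ec$.

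Second, $W=0$ when $c=0$. Fix $c>0$, write $\kappa(c,t)=\frac43c\,\zeta$ with $\zeta\in[0,1]$, and let $\bar\zeta=\mathbb E_t\zeta$. Since $\ell\ge\frac25c+\frac7{10}\kappa(c,t)$, convexity in $\zeta$ gives
$$(-W)^+\le\tfrac43c\big(\bar\zeta-\tfrac3{10}-\tfrac7{10}\zeta\big)^+\le\tfrac43c\,(1-\zeta)\big(\bar\zeta-\tfrac3{10}\big)^+.$$
Its expectation over $t$ is at most $\frac43c\,(\frac7{20})^2=\frac{49}{300}c$.

Finally, $\frac25+\frac1{39}+\frac{49}{300}<\frac35$, which proves (ii). ∎

### A.4 Proof of Lemma 9 for $p>1$

Put
$$P_{gc}=3^{p-1}(2d_g^p+d_c^p),\qquad Q_{gc}=5^{p-1}(2d_g^p+3d_c^p),\qquad\alpha=\tfrac58P+\tfrac38Q,\qquad\beta=\tfrac12(P+Q).$$
By convexity, $\varphi_g(d_c)\le P_{gc}\le\alpha_{gc}\le\beta_{gc}$.

**A potential for one token.** Let $W_g=\varphi_g(u_g)$ and
$$H_g=\sum_{c\in Z}x_c(\beta_{gc}\wedge W_g)+(1-x(Z))W_g.$$
Lemma 10 applies to $H_g'-H_g$ with
$$A=\{c\in Z:\beta_{gc}<W_g\},\qquad\Delta_c(v)=\big((W_g\wedge\varphi_g(2d_c+v))-\beta_{gc}\big)^+,\qquad\Theta(t)=P_{gt}-H_g.$$
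The number $R_{gct}=5^{p-1}(2d_g^p+2d_c^p+d_t^p)$ is at least both $\varphi_g(2d_c+d_t)$ and $\beta_{gc}$. So part (b) gives
$$\mathcal D(H_g'-H_g)\le\sum_{c,t\in A}x_cx_t(P_{gt}+R_{gct}-2\beta_{gc})+(1-a)\sum_{c\in A}x_c(P_{gc}-\beta_{gc})\le0.$$
Here the first sum vanishes by symmetry in $c,t$. Part (c) gives $\mathcal D((H_g'-H_g)^+)=O(H_g+d_g^p+C_j)$.

Thus $\Phi_0=\sum_gx_gH_g$ satisfies (ii)–(iv), and initially $\Phi_0\le\frac12(3^p+5^p)C_j$. This proves the lemma for $1<p<2$.

**The improvement for $p\ge2$.** Now take $A=Z$ and $a=x(Z)$. Define
$$\psi_g=\sum_{c\in Z}x_c\alpha_{gc}+(1-a)\varphi_g(b),\qquad\Phi_1=\sum_{g\in Z}x_g\psi_g+\sum_{g\notin Z}x_gH_g,\qquad\Phi=\Phi_0\wedge\Phi_1.$$
Properties (i) and (iv) are immediate. Properties (ii) and (iii) follow from the above in states where $\Phi=\Phi_0$.

Suppose that $\Phi=\Phi_1$. It remains to control $\xi=\Phi'-\Phi-\sum_{g\notin Z}x_g(H_g'-H_g)$. Using $\Phi'\le\Phi_0'$, we may take
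$$\Theta(t)=\sum_{g\in Z}x_g\big(\varphi_g(b\wedge d_t)-\psi_g\big).$$
Using $\Phi'\le\Phi_1'$, condition (3) holds with
$$\Delta_c(v)=\sum_{g\in Z}x_g\Big[\big(\varphi_g(b\wedge(2d_c+v))-\alpha_{gc}\big)^++\big(\varphi_c(b\wedge v)\wedge\beta_{cg}\big)-\alpha_{cg}\Big].$$
To check this, consider the coefficient of $x_gx_c$ belonging to $g\in Z$. It cannot increase if $c\notin Z$. If $c\in Z$ and exactly one of the two tokens is deleted, use (2). If both are deleted, use (2) together with $W_g'\le(W_g'\wedge\beta_{gc})+(\varphi_g(b')-\alpha_{gc})^+$.

We have $\Delta_c(d_t)^+=O(C_j+d_c^p+d_t^p)$ and $(1-a)\sum_{c\in Z}x_c\Delta_c(\infty)^+\le2\Phi$. So Lemma 10(c) gives (iii).

In Lemma 10(b), split each $\varphi_g(b\wedge d_t)$ into fractions $a$ and $1-a$. After renaming indices, the terms with factor $1-a$ are
$$(1-a)\sum_{g,c\in Z}x_gx_c\Big[\varphi_g(b\wedge d_c)-\varphi_g(b)+(\varphi_g(b)-\alpha_{gc})^++(\varphi_g(b)\wedge\beta_{gc})-\alpha_{gc}\Big].$$
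The bracket is nonpositive if $\varphi_g(b)\le\alpha_{gc}$. Otherwise it is at most $P_{gc}+\beta_{gc}-2\alpha_{gc}\le0$.

For the remaining terms, draw $g,c,t$ independently from $Z$ with probabilities proportional to $x$. These terms vanish if $a=0$ or $\mathbb Ed_c^p=0$, so scale distances to make $\mathbb Ed_c^p=1$. They total at most
$$a^3\Big[3^p-\gamma_p^p+\mathbb E_{c,t}\big(\mathbb E_g\max\{e_1,e_2\}\big)^+\Big],\tag{6}$$
where
$$e_1=\varphi_g(2d_c+d_t)+\varphi_c(d_t)-\gamma_p^p(d_g^p+d_c^p),\qquad e_2=\varphi_c(d_t)-\alpha_{cg}.$$

Now write $g,c,t$ for $d_g^{p/2},d_c^{p/2},d_t^{p/2}$. Put $y=2c+t$ and $\omega=5^{p-2}-3^{p-2}\ge0$, so that $\gamma_p^p=15\cdot3^{p-2}+\frac{75}8\omega$. By convexity, the two $\varphi$-terms in $e_1$ are at most $5^{p-2}(2g+y)^2$ and $3^{p-2}y^2$. Consequently,
$$
\begin{aligned}
e_1&\le3^{p-2}\big[2y^2+4gy-11g^2-15c^2\big]+\omega\big(\tfrac58g^2+\tfrac58c^2+5t^2\big),\\
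e_2&\le3^{p-2}\big[3t^2-\tfrac32c^2-\tfrac{15}2g^2\big].
\end{aligned}
$$

We claim that both square brackets are at most $t^2(5+c^2)+\lambda(1-g^2)$, where $\lambda=\min\{\frac{15}2,11-2y\}$.

- For the second bracket, use $\lambda\le\frac{15}2$ and $2t^2+\frac32c^2+\lambda\ge0$.
- For the first bracket with $y\le\frac74$, use $4gy\le\frac72g^2+\frac87y^2$ and $\frac{15}7y^2\le15c^2+5t^2$. The bracket is then at most $y^2+5t^2-\frac{15}2g^2$, which suffices.
- For the first bracket with $y>\frac74$, use $4gy\le2y(1+g^2)$. The claim reduces to
$$(7+t^2)c^2-8(t+1)c+3t^2-4t+11\ge0.$$
This quadratic in $c$ has negative discriminant, since
$$(7+t^2)(3t^2-4t+11)-16(t+1)^2=(t-1)^2(3t^2+2t+1)+\big(4t-\tfrac{15}2\big)^2+\tfrac{15}4.$$

Averaging over $g$ removes the $\lambda$-term and leaves a nonnegative bound. So the expectation in (6) is at most $6\cdot3^{p-2}+\frac{25}4\omega\le\gamma_p^p-3^p$. This proves (ii). ∎

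### A.5 Proof of Lemma 5

For a solution $\mu$ on $S$, put $w_s=\sum_j\mu_j(s)$ and $r_s=d(s,S\setminus\{s\})$. The *core* of $s$ is $\mathrm{Ball}(s,r_s/3)$. Let $q'=\lceil(160q/\varepsilon)^p\rceil$. While $|S|>k$, TRIM does the following.

1. Enumerate all $M\subseteq S$ and $O'\subseteq V$ with $|S\setminus M|\le q'$, $|O'|\le q'$ and $1\le|M|+|O'|\le k$. For each $s\in M$, choose $\hat s\in\mathrm{Ball}(s,r_s/20)$ minimizing the sum of $d(j,O'\cup\{\hat s\})^p$ over the core of $s$. Record $\mu^C$ for $C=O'\cup\{\hat s:s\in M\}$.
2. Merge a center minimizing $w_s^{1/p}r_s$ into its nearest other center.

TRIM returns the cheapest among the recorded solutions and the final merged one. All are fair by Lemma 2.

By Minkowski's inequality, a merge increases the cost by at most $w_s^{1/p}r_s$. If this never exceeds $\varepsilon\,\mathrm{OPT}/q$, we are done. Otherwise, consider the first iteration in which it does. The current cost is at most $7\,\mathrm{OPT}$, and $w_s^{1/p}r_s>\varepsilon\,\mathrm{OPT}/q$ for every $s\in S$. In particular, all $r_s$ are positive and the cores are disjoint.

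Let $O$ be a vanilla optimum and $M=\{s:d(s,O)\le r_s/20\}$. Minkowski's inequality gives $(\sum_sw_sd(s,O)^p)^{1/p}\le8\,\mathrm{OPT}$, so $|S\setminus M|\le q'$. The centers $s\in M$ have distinct nearest points $o_s\in O$. Let $O'$ be the rest of $O$. Then $|O'|\le k-|M|\le q'$, so the pair $(M,O')$ is enumerated. Let $C$ be the resulting set.

Suppose $j$ is in the core of $s\in M$, and let $t\in M\setminus\{s\}$. Since $r_s,r_t\le d(s,t)$,
$$d(j,o_t)\ge\big(\tfrac23-\tfrac1{20}\big)d(s,t)\ge r_s/2\ge d(j,o_s).$$
Thus $d(j,O)=d(j,O'\cup\{o_s\})$. By the choice of $\hat s$, this core costs no more under $C$ than under $O$.

Any other point $j$ is served in $O$ either by $O'\subseteq C$, or by some $o_s$ at distance at least $r_s/6$. In the second case, $d(j,\hat s)\le d(j,o_s)+r_s/10\le1.6\,d(j,O)$.

Hence $\mathrm{van}(C)\le1.6\,\mathrm{OPT}$, and Lemma 2 gives $\mathcal L_p(\mu^C)\le3.6\,\mathrm{OPT}$. ∎

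## B Missing Details from Section 5

A Label Cover instance is a simple biregular bipartite graph $(U,W,E)$ with maps $\pi_e:[m]\to[m]$. A labeling satisfies $e=(u,w)$ if $\pi_e$ sends the label of $u$ to that of $w$. We use the following consequence of [9, 20].

> For every $\delta\in(0,1/2)$ there is $m\le\delta^{-O(1)}$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges.

Fix a large integer $L$ and take $\delta=L^{-3}$. Let $N=|U|$, which we may make large by taking disjoint copies. Below, $o(1)$ refers to $N\to\infty$ with $L,m,p$ fixed, and is uniform over all gadgets.

### B.1 The Instance

For each $(u,a)\in U\times[m]$, create a *star* with one hub and $L$ leaves. Each leaf is at distance $1$ from the hub and $2$ from the other leaves. All auxiliary points defined below lie at one further location. Distances between different stars, and to this location, are $R=N^2$.

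Hubs and auxiliary points are single points. Each leaf consists of $Q$ coincident points, with $\mathcal F=0$ between them so that they share one distribution. Here $Q$ is $\lceil R^p\rceil$ times the number of hubs and auxiliary points. If distinct locations are required, coincident points can be separated by a negligible distance. Set
$$k=NmL-N(L-1).$$

Write $v\preceq_rv'$ for the constraint that sets $\mathcal F(v,v')$ to a rational in $[\ln r,\ln r+1/N]$. An *averager* of $v_1,\dots,v_r$ is a new point $h$ with $v_i\preceq_rh$ for all $i$. The auxiliary points are as follows.

- **Selectors.** For each $u\in U$ and $l\in[L]$, let $h_{u,l}$ be an averager of the $l$-th leaves of the $m$ stars of $u$. Add a point $z_u$ with $z_u\preceq_mh_{u,l}$ for all $l$.

- **Tests.** For distinct edges $e=(u,w)$ and $e'=(u',w)$ and each $b\in[m]$, define the set of stars
$$X=\{(u,a):\pi_e(a)=b\}\cup\{(u',a):\pi_{e'}(a)\ne b\}.$$
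We may assume $X\ne\emptyset$, since otherwise the instance is evidently unsatisfiable. Add an averager $h$ of $z_u,z_{u'}$, an averager $h'$ of the first leaves of the stars in $X$, and a point $t$ with $t\preceq_2h$ and $t\preceq_{|X|}h'$.

For all other pairs, set $\mathcal F=\lceil\ln(k/\eta)\rceil$, where $\eta=1/(|V|R^p)$. The construction has polynomial size.

### B.2 Completeness

Given a satisfying labeling $(a_u)$, open the hub of each star $(u,a_u)$ and one point at every leaf of the other stars. This uses $k$ centers.

Assign each leaf and hub to a nearest center, and assign $z_u$ to the hub of $(u,a_u)$. Give each averager the average of its inputs' distributions. In every test, one of $(u,a_u)$ and $(u',a_{u'})$ belongs to $X$. Assign $t$ to that star's hub. All constraints $\preceq_r$ then hold.

Now mix every distribution with the uniform distribution on the centers, giving the latter weight $\eta$. By convexity, no divergence increases, and all divergences become at most $\ln(k/\eta)$. The solution is therefore fair, and
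$$\mathcal L_p^p\le QNL+Q+1=(1+o(1))\,QNL.$$

### B.3 Soundness

Suppose that no labeling satisfies more than a $\delta$ fraction of the edges. Consider a fair solution with $\mathcal L_p^p\le(1+2^p)QNL$. Each leaf places mass at most $(1+2^p)NL/R^p=o(1)$ outside its star.

Let $H$ be the binary entropy in nats. Data processing gives, for distributions $P,P'$ and any set $Y$,
$$\mathrm{KL}(P\|P')\ge P(Y)\ln\frac1{P'(Y)}-H(P(Y)).\tag{7}$$
For bounded $r$, this has three consequences.

- (A) If $v\preceq_rv'$ and $\mu_{v'}(Y)=o(1)$, then $\mu_v(Y)=o(1)$.
- (B) If $v\preceq_rv'$ and $\mu_v(Y)=1-o(1)$, then $\mu_{v'}(Y)\ge1/r-o(1)$.
- (C) If the inputs of an averager $h$ have mass $1-o(1)$ on pairwise disjoint sets, then $\mu_h$ is within $o(1)$ of their average $\bar\mu$ in total variation.

The first two are immediate. For (C), inequality (7) gives $\mathrm{KL}(\mu_{v_i}\|\bar\mu)\ge\ln r-o(1)$. The identity
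$$\tfrac1r\sum_i\mathrm{KL}(\mu_{v_i}\|\mu_h)=\tfrac1r\sum_i\mathrm{KL}(\mu_{v_i}\|\bar\mu)+\mathrm{KL}(\bar\mu\|\mu_h)$$
then gives $\mathrm{KL}(\bar\mu\|\mu_h)=o(1)$, and Pinsker's inequality applies.

**Selectors are spread out.** Let $\zeta_u(a)$ be the mass that $z_u$ places in star $(u,a)$. By (C) and (A), $\sum_a\zeta_u(a)=1-o(1)$.

In a test, (C) and (A) show that $t$ has mass $1-o(1)$ on the stars of $X$. By (B) and (C), the masses of $z_u$ and $z_{u'}$ on those stars total at least $1-o(1)$. Applying this to both orders of $e,e'$ gives
$$\zeta_u(\pi_e^{-1}(b))=\zeta_{u'}(\pi_{e'}^{-1}(b))\pm o(1).$$

Label each $w$ randomly according to this nearly common projected distribution, and label each $u$ by a maximizer of $\zeta_u$. An edge at $u$ is satisfied with probability at least $\max_a\zeta_u(a)-o(1)$. By regularity,
$$\mathbb E_u\max_a\zeta_u(a)\le\delta+o(1).$$

**The cost of the budget.** Call a leaf *closed* if it contains no center, and let $J$ be the number of closed leaves. The budget implies that $J$ is at least $N(L-1)$ plus the number of open hubs. Each closed leaf costs at least $Q$, so $J=O(NL)$.

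Call a star *touched* if it has a closed leaf or an open hub. There are at most $2J=O(NL)$ touched stars, and their leaves cost at least $QN(L-1)$ in total.

If $u$ has $K_u$ touched stars, then $z_u$ gives them mass at most
$$\min\{1,K_u\max_a\zeta_u(a)\}\le\sqrt{K_u\max_a\zeta_u(a)}.$$
By Cauchy–Schwarz, the average of this over $u$ is $O(\sqrt{L\delta})+o(1)=O(1/L)+o(1)$.

**The cost of fairness.** Let $Y_{u,l}$ consist of all leaves of the untouched stars of $u$, except their $l$-th leaves. Put
$$s_{u,l}=\mu_{z_u}(Y_{u,l}),\qquad\theta_{u,l}=m\,\mu_{h_{u,l}}(Y_{u,l}).$$
Untouched stars have no open hub, so the preceding bound gives $\mathbb E_{u,l}[1-s_{u,l}]=O(1/L)+o(1)$.

Dropping subscripts, (7) gives $s\ln(1/\theta)\le(1-s)\ln m+H(s)+o(1)$. Since $\ln(1/\theta)\ge1-\theta$ and $H(s)\le2\sqrt{1-s}$,
$$1-\theta\le(3+\ln m)\sqrt{1-s}+o(1).$$
As $\ln m=O(\ln L)$, averaging yields
$$\mathbb E_{u,l}\,\theta_{u,l}\ge1-O(\ln L/\sqrt L)-o(1).$$

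By (C), the $l$-th leaves of the untouched stars of $u$ send total mass $\theta_{u,l}\pm o(1)$ to $Y_{u,l}$. All of this mass travels distance at least $2$. Adding the costs of touched and untouched stars gives
$$\mathcal L_p^p\ge QNL\Big(1+2^p-O(\ln L/\sqrt L)-o(1)\Big).$$

Taking $L$ and then $N$ large, and comparing with Appendix B.2, proves Theorem 7. ∎
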